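# Tight Bounds on the Number of Updates for Distance Metric Learning on Worst-Case Triplet Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) for distance metric learning (DML) pays for each update with a projection onto the positive semi-definite (PSD) cone. Qian, Jin, Yi, Zhang and Zhu reduced the number of updates by mini-batch and adaptive sampling, using a hinge loss smoothed with a parameter $L$. We determine how far such a reduction can go when the $N$ triplets form an arbitrary sequence fixed in advance and the dimension is unrestricted. The learner makes at most $S$ updates in expectation, uses PSD metrics of Frobenius norm at most $\rho R$, and competes with those of norm at most $R$. For normalized triplets, $R\ge3$, $L,\rho\in[1,\infty]$ and $R^2\le S\le N$, the minimax expected regret is, up to absolute constants,

$$R\sqrt N+\frac{RN}{\sqrt{\rho S}}+N\min\left\{\frac{R}{\sqrt S},\ \left(\frac{LR^4}{S^2}\right)^{1/3}\right\}.$$

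Thus mini-batch SGD is optimal on the original domain ($\rho=1$). With unrestricted norm and fixed finite $L$ and $R$, order $N^{3/4}$ updates are necessary and sufficient to keep the $O(\sqrt N)$ regret of full SGD. The upper bound is attained by a new hybrid of mini-batch and sampling that uses $O(S)$ eigen-decompositions in expectation.

## 1 Introduction

DML with triplet constraints seeks a PSD matrix $M$ under which each point $\mathbf x_i$ is closer to $\mathbf x_j$ than to $\mathbf x_k$. Projected SGD restores the PSD constraint after every step, and these projections dominate its cost. Qian et al. [9] therefore proposed to change the metric less often. Their Mini-SGD changes it once per batch. Their AS-SGD changes it with probability equal to the absolute derivative of the loss. The analysis of AS-SGD rests on a regret inequality that holds for every fixed list of triplets, and it bounds the number of updates in terms of the cumulative loss.

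Could another rule keep the same regret with far fewer updates? There is reason to hope so. In fixed dimension, randomized learners keep regret $O(\sqrt N)$ on every fixed sequence with only $O(\sqrt N)$ updates [11]. Those guarantees deteriorate with the dimension, however, and high dimension is where projections are expensive.

In this work we give the dimension-free answer. For fixed $R$, and fixed $L$ when the loss is smooth, the number of updates needed for expected regret $O(\sqrt N)$ is as follows.

| Metrics available to the learner | Smooth loss | Hinge loss |
|---|---|---|
| PSD, norm at most $R$, as in [9] | $\Theta(N)$ | $\Theta(N)$ |
| PSD, norm at most $\rho R$ | $\Theta(N/\rho+N^{3/4})$ | $\Theta(N)$ |
| All PSD matrices | $\Theta(N^{3/4})$ | $\Theta(N)$ |

Our first lower bound shows that no learner on the domain of [9] improves on the tradeoff of Mini-SGD by more than a constant factor. Our second lower bound uses only the PSD constraint. It comes from small eigenvalues whose eigenvectors rotate slowly, and it gives the exponent $3/4$. We then match both bounds with one algorithm, which refines a few randomly chosen mini-batches and magnifies the resulting corrections.

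The lower bounds allow unlimited computation and count changes of the metric in use. They therefore bound the number of projections of any method that projects at each change. They concern regret on worst-case sequences. They do not apply to independently sampled triplets, for which $O(\log N)$ changes suffice [11].

Section 2 discusses earlier work. Section 3 states the lower bounds, the algorithm and the resulting tradeoff. Section 4 concludes, and the appendix contains the proofs.

## 2 Related work

Several methods save projections when the objective is fixed or the data are independent. These include accelerated mini-batch methods [4], SGD with one or logarithmically many projections [7, 13], and the smoothing method of [12]. These works do not give lower bounds on how often an online learner must change its metric.

The closest work is on online convex optimization with a switching budget. Batching gives regret $O(N/\sqrt S)$. Chen et al. [3] proved this optimal for linear losses against an *adaptive* adversary, which sees the learner's decisions. Against a fixed sequence, randomization helps [2, 5, 6]. In ambient dimension $D$, Sherman and Koren [11] obtained $O(\sqrt N+DN/S)$ for smooth losses and proved a lower bound of $\Omega(N/S)$. Agarwal et al. [1] improved the upper bound to $\tilde O(\sqrt N+\sqrt D\,N/S)$.

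For $d\times d$ metrics, $D$ is of order $d^2$. In high dimension, the published results we know therefore leave a gap between $N/S$ and $N/\sqrt S$. We close it for DML, where every exponent of $S$ between $1/2$ and $2/3$ occurs as $\rho$ varies.

We borrow two ideas. Hard sequences made of blocks with fresh randomness are standard in switching lower bounds [5, 11]. Estimating a telescoping sum from randomly selected, reweighted terms is due to McLeish [8] and Rhee and Glynn [10]. Such an estimate need not be PSD, and keeping it PSD is the main difficulty in our upper bound.

## 3 Lower Bounds and a Matching Hybrid Method

We first fix the model, then state the two lower bounds, and finally present the algorithm that meets them.

### 3.1 Online DML with a Budget of Updates

As in [9], the triplet in round $t$ is represented by

$$A_t=(\mathbf x_i^t-\mathbf x_k^t)(\mathbf x_i^t-\mathbf x_k^t)^\top-(\mathbf x_i^t-\mathbf x_j^t)(\mathbf x_i^t-\mathbf x_j^t)^\top\in\mathbb R^{d\times d}.$$

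We normalize both difference vectors to have length at most 1. Writing $\|\cdot\|$ for the spectral norm, we have

$$\|A_t\|_F^2\le2,\qquad |\langle A_t,X\rangle|\le\|X\|\quad\text{for all }X\succeq0. \tag{1}$$

Every matrix $\pm vv^\top$ with $|v|\le1$ represents a triplet, and our lower bounds use only these.

The loss of $M$ in round $t$ is $\ell(\langle A_t,M\rangle)$, where

$$\ell(z)=\frac1L\ln\left(1+e^{-L(z-1)}\right).$$

The value $L=\infty$ denotes the hinge loss $\max\{0,1-z\}$, for which we set $\ell'(1)=-1/2$.

**Proposition 1.** *The loss is convex, $-1\le\ell'\le0$, and $\ell'(z)\le-1/2$ for $z\le1$. For finite $L$, $\ell''\le L/4$. Moreover,*

$$\varphi(y):=\ell(1+y)-\ell(1)+\frac y2\ \ge\ \frac1{12}\min\{Ly^2,|y|\}.$$

Let $\Omega=\{M\succeq0:\|M\|_F\le R\}$. We write $\Pi_\Omega$ and $P$ for the Frobenius projections onto $\Omega$ and onto the PSD cone.

A learner chooses $M_t$ from $A_1,\dots,A_{t-1}$ and its own randomness. An *update* is a round $t\ge2$ with $M_t\ne M_{t-1}$. An *$(S,\rho)$-learner* always has $M_t\succeq0$ and $\|M_t\|_F\le\rho R$, and makes at most $S$ updates in expectation on every fixed sequence. Its regret is

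$$\mathrm{Reg}=\sum_{t=1}^N\ell(\langle A_t,M_t\rangle)-\min_{U\in\Omega}\sum_{t=1}^N\ell(\langle A_t,U\rangle).$$

Throughout, $S$ and $N$ are integers and

$$R\ge3,\qquad L,\rho\in[1,\infty],\qquad R^2\le S\le N. \tag{2}$$

The usual $\sqrt N$ lower bound holds whatever the budget.

**Proposition 2.** *Assume (2) and $d\ge N$. Every learner has $\mathbb E\,\mathrm{Reg}\ge R\sqrt N/4$ on some fixed sequence.*

### 3.2 A Lower Bound for Metrics of Bounded Norm

**Theorem 1.** *Assume (2), $\rho<\infty$ and $d\ge34\rho S$. For every $(S,\rho)$-learner there is a fixed sequence of $N$ triplets on which*

$$\mathbb E\,\mathrm{Reg}\ge\frac{RN}{200\sqrt{\rho S}}.$$

The hard sequence rewards large distances in random directions. In each block it also penalizes one new random direction. The best metric removes all the penalized directions and collects at least half of the reward. A learner that does not update during a block pays back, on average, all that it earns there.

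The bound extends to sequences with a small optimal loss, which is the case that adaptive sampling is designed for.

**Corollary 1.** *Assume (2), $R\ge\max\{6,2+2\ln N\}$ and $d\ge68S+1$, and let $h$ be an integer with $S\le h\le N$. Suppose a learner plays in $\Omega$ and makes at most $S$ updates in expectation on every sequence whose optimal cumulative loss is at most $2h+1$. Then on one such sequence*

$$\mathbb E\,\mathrm{Reg}\ge\frac{Rh}{600\sqrt S}-1.$$

**Remark 1** Start AS-SGD at $M_1=0$ with step size $\eta$, and let $\Lambda$ be its expected cumulative loss. The analysis in [9], taken in expectation, gives at most $L\Lambda$ updates and regret at most $R^2/(2\eta)+\eta L\Lambda$. Suppose the optimal cumulative loss is at most $H$, where $H\ge LR^2$. Then $\eta=R/(2\sqrt{LH})$ gives regret at most $3R\sqrt{LH}$ with at most $4LH$ updates. In the range of Corollary 1, regret $O(R\sqrt H)$ requires $\Omega(H)$ updates. So for fixed $L$, the update bound of AS-SGD has the optimal order in that range.

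### 3.3 A Lower Bound from the PSD Constraint Alone

Theorem 1 vanishes as $\rho$ grows. The next bound holds for every learner whose matrices are PSD.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume (2) and $d\ge10S+1$. For every $(S,\infty)$-learner there is a fixed sequence of $N$ triplets on which*

$$\mathbb E\,\mathrm{Reg}\ge cN\min\left\{\frac R{\sqrt S},\ \left(\frac{LR^4}{S^2}\right)^{1/3}\right\}.$$

**Remark 2** The target metric in the proof has about $R^2/\tau^2$ eigenvalues of order $\tau$. Each eigenvector is revealed through $m$ small random rotations, and the total number $mR^2/\tau^2$ of rotations is a constant multiple of $S$. A learner that misses a rotation has two choices. It can keep the eigenvalue and pay about $\tau/m$ per round for the misalignment. Or it can drop the eigenvalue and pay about $L\tau^2$. Equating the two costs gives the exponent $2/3$.

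### 3.4 A Hybrid Approach: Mini-batch with a Sampled Depth

Fix integers $T\ge1$ and $J\ge0$ such that $2^JT$ divides $N$. Split the rounds into $T$ consecutive batches, called cells of level 0. Halve each cell repeatedly, so that cells of level $j\le J$ have length $b_j=N/(2^jT)$. For $1\le j\le J$ set

$$p_j=\max\{3^{-j},2^{-J}\},\qquad \alpha_j=\left(\frac59\right)^j\left(\frac{R^2}{LT}\right)^{1/3},\qquad \lambda_j=b_j\left(\frac1{\alpha_j}+\frac L{2p_j}\right).$$

Since $p_j\le2^{-j}$, we have $\sum_jp_j<1$. For $0\le j\le J$ set

$$\tau_j=\sum_{i=j+1}^J\alpha_i,\qquad c_j=\frac{\sqrt{Nb_J}}R+\sum_{i=j+1}^J\lambda_i.$$

Each cell $C$ has an *anchor* $W_C\in\Omega$. Let $W_t^j$ be the anchor of the level-$j$ cell containing $t$. All gradients are taken at level 0:

$$g_t=\ell'(\langle A_t,W_t^0\rangle)A_t,\qquad G_C=\sum_{t\in C}g_t.$$

The first batch has anchor $0$, and the batch after $C$ has anchor $\Pi_\Omega(W_C-G_C/(2c_0))$. Thus level 0 is Mini-SGD run on the list in order. If a cell $C$ of level $j-1$ has first half $C'$ and second half $C''$, then

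$$W_{C'}=W_C,\qquad W_{C''}=\Pi_\Omega\left(W_C-\frac{G_{C'}}{2c_{j-1}}\right).$$

Finally, we shrink the eigenvalues of each anchor:

$$Y_t^j=P(W_t^j-\tau_jI).$$

All of these matrices are deterministic functions of $A_1,\dots,A_{t-1}$. No level depends on a finer one, so the fine levels need only be computed in batches that use them.

> **Algorithm 1: Sampled-Depth SGD for DML**
>
> 1. **Input:** number of batches $T$, maximal depth $J$, domain size $R$.
> 2. **for** each batch **do**
> 3. &emsp;Draw a depth $j$, taking each value $j\ge1$ with probability $p_j$ and the value 0 otherwise.
> 4. &emsp;**for** each round $t$ of the batch **do**
> 5. &emsp;&emsp;Use $M_t=Y_t^0$ if $j=0$, and $M_t=Y_t^0+p_j^{-1}P(Y_t^j-Y_t^{j-1})$ otherwise.
> 6. &emsp;&emsp;Receive $A_t$ and form $g_t$.

The metric in step 5 is PSD by construction. Without the projection $P$ in that step, its expectation would telescope to the finest anchor $W_t^J$. The next inequality shows that the projection adds only a second-order bias, because the shrinkage makes $Y_t^0,Y_t^1,\dots$ almost increasing in the PSD order.

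**Proposition 3.** *For symmetric $X$, $Y\succeq0$ and $\alpha>0$,*

$$P(X-\alpha I)\preceq Y+\frac{\|X-Y\|^2}{\alpha}I.$$

**Theorem 3.** *Let $L<\infty$ and let $2^JT$ divide $N$. In any dimension and on every fixed sequence, Algorithm 1 uses PSD metrics with $\|M_t\|_F\le(1+2^J)R$. In expectation it makes at most $5T$ updates and $25T$ eigen-decompositions, and*

$$\mathbb E\,\mathrm{Reg}\le N\left[\frac{3R}{2\sqrt{2^JT}}+16\left(\frac{LR^4}{T^2}\right)^{1/3}+\frac{2^JLR^2}{2T}\right]. \tag{3}$$

*For $J=0$ and any $L\le\infty$, it plays in $\Omega$, makes fewer than $T$ updates, and has $\mathrm{Reg}\le3RN/(2\sqrt T)$.*

**Remark 3** The middle term of (3) is the price of the PSD constraint. A learner allowed to use indefinite matrices could skip the shrinkage and the projection in step 5. The same analysis then gives regret $O(RN/\sqrt{2^JT}+LR^2J^2N/T)$; see the end of Appendix D. Theorem 2 rules out such a bound for PSD metrics.

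### 3.5 The Optimal Tradeoff

In each dimension, take the infimum over $(S,\rho)$-learners of the worst expected regret on a fixed sequence. Let $V$ be the supremum of this value over all dimensions.

**Theorem 4.** *Under (2), with absolute implied constants,*

$$V=\Theta\left(R\sqrt N+\frac{RN}{\sqrt{\rho S}}+N\min\left\{\frac R{\sqrt S},\ \left(\frac{LR^4}{S^2}\right)^{1/3}\right\}\right).$$

**Remark 4** Solving for $S$ in the range (2), regret $O(R\sqrt N)$ is attainable exactly when $S$ is at least of order

$$\frac N\rho+\min\left\{N,\ \sqrt{LR}\,N^{3/4}\right\}.$$

This gives the table in the introduction. It also makes precise the view in [9] that smoothness is what permits fewer updates. In the worst case, a smooth loss saves more than a constant factor only if the learner may also exceed the norm of its competitor.

## 4 Conclusion

We determined, up to absolute constants, the dimension-free tradeoff between expected regret and expected number of updates for triplet DML on fixed sequences. On the domain of Qian et al., mini-batch SGD is optimal. On the whole PSD cone, with a fixed smooth loss, sampling the depth of each batch lowers the number of updates needed for $O(\sqrt N)$ regret to order $N^{3/4}$, and no method does better.

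Two questions remain. Our hard instances have dimension at least proportional to $S$, and we do not know the tradeoff in intermediate dimensions. Also, Algorithm 1 occasionally uses a large metric, and we have not studied its regret with high probability or its behavior on real data.

## Appendix

Each lower bound uses a random sequence that is independent of the learner's randomness. Averaging then yields a fixed sequence. Unused coordinates can be discarded, since passing to a principal submatrix preserves the PSD property and increases neither the norm nor the number of updates. Leftover rounds have $A_t=0$ and contribute no regret.

### A. Proofs of the propositions

**Proposition 1.** The hinge case is immediate, with $\varphi(y)=|y|/2$. For finite $L$, the first claims follow from $\ell'(z)=-1/(1+e^{L(z-1)})$. Also $\varphi(0)=0$ and $\varphi'(y)=\frac12\tanh(Ly/2)$, so $\varphi$ is even. On $[0,\infty)$, the function $\tanh$ is concave and $\tanh x\ge\frac34\min\{x,1\}$. Hence for $y\ge0$,

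$$\varphi(y)\ge\frac y2\varphi'(y)\ge\frac{3y}{16}\min\{Ly/2,1\}\ge\frac1{12}\min\{Ly^2,y\}.\qquad\square$$

**Proposition 2.** Let $A_t=\sigma_te_te_t^\top$ with independent uniform signs $\sigma_t$. By convexity, the learner's expected loss is at least $\ell(0)$ in every round. Let $U$ be diagonal, with entry $R/\sqrt N\le1$ where $\sigma_t=1$ and entry 0 elsewhere. Then $U\in\Omega$. By Proposition 1, its expected loss in each round is at most $\ell(0)-R/(4\sqrt N)$. $\square$

**Proposition 3.** Let $\delta=\|X-Y\|$ and let $v$ be a unit vector. Write $v=v_1+v_2$, where $v_1$ is the orthogonal projection of $v$ onto the eigenspaces of $X$ with eigenvalue greater than $\alpha$. Then $v_1^\top Xv_2=0$ and $|v_1+2v_2|\le2$. Since $v_2^\top Yv_2\ge0$,

$$v^\top Yv\ \ge\ v_1^\top Y(v_1+2v_2)\ \ge\ v_1^\top Xv_1-2\delta|v_1|\ \ge\ v_1^\top Xv_1-\alpha|v_1|^2-\frac{\delta^2}\alpha.$$

The last expression equals $v^\top P(X-\alpha I)v-\delta^2/\alpha$. $\square$

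### B. Proofs of Theorem 1 and Corollary 1

Let $B=\lceil16\rho S\rceil$ and work in dimension $d=2B\le34\rho S$. If $N<2B$, Proposition 2 gives regret at least $R\sqrt N/4\ge RN/(4\sqrt{34\rho S})$, which suffices. Otherwise let $n=\lfloor N/(2B)\rfloor$, so that $nB\ge N/4$.

*The sequence.* There are $B$ blocks, each consisting of $n$ pairs of rounds. A pair $(t,t+1)$ in block $i$ has

$$A_t=-v_iv_i^\top,\qquad A_{t+1}=w_{t+1}w_{t+1}^\top.$$

The vector $v_i$ is drawn once per block, and $w_{t+1}$ once per pair. All these vectors are independent and uniform on $\{\pm d^{-1/2}\}^d$.

*The competitor.* Let $Q$ be the orthogonal projector onto the complement of the span of $v_1,\dots,v_B$, and let $U=RQ/\sqrt d\in\Omega$. In the first round of a pair, $\langle A_t,U\rangle=0$. In the second, $\langle A_{t+1},U\rangle\in[0,1]$ because $d\ge R^2$. Its mean is at least $R/(2\sqrt d)$, because $\operatorname{tr}Q\ge d/2$ and $Q$ is independent of $w_{t+1}$. By Proposition 1,

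$$\mathbb E\sum_t\ell(\langle A_t,U\rangle)\le N\ell(0)-\frac{nBR}{4\sqrt d}. \tag{4}$$

*The learner.* Let $M$ be the metric in the first round of block $i$, and let $\xi=\operatorname{tr}M/d-v_i^\top Mv_i$. Since $M$ is independent of $v_i$,

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=\frac2{d^2}\,\mathbb E\sum_{k\ne l}M_{kl}^2\le\frac{2\rho^2R^2}{d^2}.$$

Let $\mathcal E_i$ be the event that the metric is not constant on block $i$. Then $\sum_i\Pr(\mathcal E_i)\le S$.

For a pair in block $i$, the independence of $w_{t+1}$ and $M_{t+1}$ gives

$$\mathbb E\big[\langle A_t,M_t\rangle+\langle A_{t+1},M_{t+1}\rangle\big]=\mathbb E\left[\frac{\operatorname{tr}M_{t+1}}d-v_i^\top M_tv_i\right].$$

Outside $\mathcal E_i$, the quantity in the right-hand bracket equals $\xi$. On $\mathcal E_i$, it is at most $\rho R/\sqrt d$, because $M_t\succeq0$ and $\operatorname{tr}M_{t+1}\le\sqrt d\,\|M_{t+1}\|_F$. By Cauchy–Schwarz,

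$$\mathbb E[\xi\mathbf 1_{\mathcal E_i^c}]=-\mathbb E[\xi\mathbf 1_{\mathcal E_i}]\le\frac{\sqrt2\rho R}d\sqrt{\Pr(\mathcal E_i)}.$$

Summing over all pairs and using $\sum_i\sqrt{\Pr(\mathcal E_i)}\le\sqrt{BS}=\sqrt{dS/2}$, we obtain

$$\mathbb E\sum_t\langle A_t,M_t\rangle\le\frac{n\rho R}{\sqrt d}\left(\sqrt S+S\right)\le\frac{2n\rho RS}{\sqrt d}\le\frac{nBR}{8\sqrt d}.$$

Since $\ell(z)\ge\ell(0)+\ell'(0)z$ and $-1\le\ell'(0)\le0$, the learner's expected loss is at least $N\ell(0)-nBR/(8\sqrt d)$. Together with (4), this gives

$$\mathbb E\,\mathrm{Reg}\ge\frac{nBR}{8\sqrt d}\ge\frac{RN}{32\sqrt{34\rho S}}\ge\frac{RN}{200\sqrt{\rho S}}.\qquad\square$$

**Corollary 1.** Reserve one coordinate vector $f$. Consider sequences that start with $h$ triplets orthogonal to $f$ and continue with $A_t=ff^\top$. A metric with $f^\top Uf=R/2$ loses at most $N\ell(R/2)\le Ne^{-(R/2-1)}\le1$ on the continuation. Since $\ell(0)\le2$, the metric $(R/2)ff^\top$ has total loss at most $2h+1$ on every such sequence.

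On the first $h$ rounds, the learner is therefore an $(S,2)$-learner for the radius $R/2$. By Theorem 1, some prefix forces expected regret at least $Rh/(400\sqrt{2S})\ge Rh/(600\sqrt S)$ against a metric $U_0$ with $U_0f=0$ and $\|U_0\|_F\le R/2$. Now compare with $U_0+(R/2)ff^\top\in\Omega$. On the continuation this metric loses at most 1, and the learner's loss is nonnegative. $\square$

### C. Proof of Theorem 2

Let $\kappa=\min\{1,LR/\sqrt S\}^{1/3}$. The claim is that $\mathbb E\,\mathrm{Reg}\ge c\kappa RN/\sqrt S$. By (2), $\kappa\ge\kappa^3\ge R/\sqrt S$. Set

$$m=\lceil\kappa^{-2}\rceil,\qquad q=\lceil4S/m\rceil,\qquad B=qm,\qquad \tau=\frac R{7\kappa\sqrt S}.$$

These parameters satisfy

$$m\le2\kappa^{-2}\le S,\quad 4S\le B\le5S,\quad q\le5\kappa^2S,\quad \tau\le1,\quad L\tau\ge\kappa^2/7. \tag{5}$$

If $N<B$, Proposition 2 gives regret at least $RN/(4\sqrt{5S})$, which suffices. Otherwise let $n=\lfloor N/B\rfloor$, so that $nB\ge N/2$.

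*The competitor.* Take orthonormal vectors $f$ and $e_{k,i}$, for $1\le k\le q$ and $0\le i\le m$. There are at most $10S+1$ of them. Draw independent uniform signs $\sigma_{k,i}$ and put

$$u_k=e_{k,0}+\frac1{\sqrt m}\sum_{i=1}^m\sigma_{k,i}e_{k,i},\qquad U=2ff^\top+\tau\sum_{k=1}^qu_ku_k^\top.$$

Then $\|U\|_F^2=4+4q\tau^2\le4+20R^2/49\le R^2$, so $U\in\Omega$.

*The sequence.* By Proposition 1 and continuity, there is $s\in[1/2,1]$ with $-s\ell'(-s)=1/2$. There is one block of $n$ rounds for each $(k,i)$ with $1\le k\le q$ and $1\le i\le m$. Within this block write $e=e_{k,0}$ and $\sigma=\sigma_{k,i}$, and define

$$w_\sigma=\frac{e_{k,i}-\sigma e/\sqrt m}{\sqrt2},\qquad v_0=\frac f{\sqrt2},\qquad v_\pm=\frac{f\pm e}{\sqrt{2+\tau}}.$$

These vectors have length at most 1. They satisfy $Uw_\sigma=0$ and $v_a^\top Uv_a=1$ for $a\in\{0,+,-\}$. In each round of the block, $A_t$ is drawn independently and uniformly from the seven matrices

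$$-w_\sigma w_\sigma^\top,\qquad v_av_a^\top,\qquad -s\,v_av_a^\top\qquad(a\in\{0,+,-\}).$$

*Excess loss in one round.* Let $F_\sigma(M)$ be the loss of $M\succeq0$ minus the loss of $U$, averaged over the seven matrices. Put $y_a=v_a^\top Mv_a-1$. Proposition 1 and convexity give

$$\begin{aligned}
\ell(-w_\sigma^\top Mw_\sigma)-\ell(0)&\ge\tfrac12w_\sigma^\top Mw_\sigma,\\
\ell(1+y_a)-\ell(1)&=\varphi(y_a)-y_a/2,\\
\ell(-s-sy_a)-\ell(-s)&\ge-s\ell'(-s)y_a=y_a/2.
\end{aligned}$$

Adding these, we get

$$7F_\sigma(M)\ge\frac12w_\sigma^\top Mw_\sigma+\sum_a\varphi(y_a)\ge0. \tag{6}$$

Let $\gamma=\kappa^2\tau/58800$. We claim that every $M\succeq0$ has $F_\sigma(M)\ge\gamma$ for at least one sign $\sigma$.

Suppose first that $e^\top Me\ge\tau/2$. The average of $w_\sigma^\top Mw_\sigma$ over the two signs is

$$\frac12\left(e_{k,i}^\top Me_{k,i}+\frac{e^\top Me}m\right)\ge\frac\tau{4m}\ge\frac{\kappa^2\tau}8,$$

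and the claim follows from (6).

Suppose instead that $e^\top Me<\tau/2$. The parallelogram identity gives

$$e^\top Me-\tau=\frac{2+\tau}2(y_++y_-)-2y_0.$$

Since $\tau\le1$, some $a$ has $|y_a|\ge\tau/10$. By Proposition 1 and (5),

$$\varphi(y_a)\ge\frac1{12}\min\left\{\frac{L\tau^2}{100},\frac\tau{10}\right\}\ge\frac{\kappa^2\tau}{8400}=7\gamma.$$

The claim again follows from (6).

*Summing over blocks.* The first metric $M$ of block $(k,i)$ is independent of $\sigma_{k,i}$, because earlier triplets do not involve this sign. Hence $F_\sigma(M)\ge\gamma$ with probability at least $1/2$.

Let $\mathcal E_{k,i}$ be the event that the metric is not constant on the block. The choice among the seven matrices in round $t$ is independent of $(M_t,\sigma)$, so the expected excess loss in that round is $\mathbb EF_\sigma(M_t)$. Since $F_\sigma\ge0$ on the PSD cone,

$$\mathbb EF_\sigma(M_t)\ge\gamma\left(\frac12-\Pr(\mathcal E_{k,i})\right).$$

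The probabilities $\Pr(\mathcal E_{k,i})$ sum to at most $S\le B/4$. Therefore

$$\mathbb E\,\mathrm{Reg}\ge n\gamma\left(\frac B2-S\right)\ge\frac{N\gamma}8.$$

As $\kappa^2\tau=\kappa R/(7\sqrt S)$, this proves the theorem. $\square$

### D. Proof of Theorem 3

*Norm and cost.* Write $D_t^j=P(Y_t^j-Y_t^{j-1})$. For symmetric $X$, the norm $\|P(X)\|_F$ is the distance from $X$ to the negative semi-definite cone. That cone contains $-Y_t^{j-1}$, so $\|D_t^j\|_F\le\|Y_t^j\|_F\le R$. Since $p_j\ge2^{-J}$, we get $\|M_t\|_F\le(1+2^J)R$.

In a batch of depth $j$, the metric is constant on each level-$j$ cell. The batch therefore has at most $2^j$ updates, including one in its first round. It needs $2^j$ projections for anchors, including the anchor of the next batch. It also needs one for $Y^0$, and at most three per cell for $Y^j$, $Y^{j-1}$ and $D^j$. This is at most $5\cdot2^j$ eigen-decompositions. Both cost bounds follow from

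$$\mathbb E\,2^j\le1+\sum_{j=1}^J\left((2/3)^j+2^{j-J}\right)\le5.$$

*Regret of the finest anchors.* Let $\delta_{t,j}=\|W_t^j-W_t^{j-1}\|_F$ and $\nu=b_J/(2c_J)$. We show that for every $U\in\Omega$,

$$\sum_{t=1}^N\left[\langle g_t,W_t^J-U\rangle+\sum_{j=1}^J\frac{\lambda_j}{b_j}\delta_{t,j}^2\right]\le c_0R^2+\nu N. \tag{7}$$

If $W'=\Pi_\Omega(W-G/(2c))$, the optimality condition of the projection gives the standard inequality

$$\langle G,W'-U\rangle\le c\left(\|U-W\|_F^2-\|U-W'\|_F^2-\|W'-W\|_F^2\right). \tag{8}$$

For a cell $C$ of level $j$, define

$$\Phi(C,U)=\sum_{t\in C}\left[\langle g_t,W_t^J-U\rangle+\sum_{i=j+1}^J\frac{\lambda_i}{b_i}\delta_{t,i}^2\right].$$

We prove by downward induction on $j$ that

$$\Phi(C,U)\le c_j\|U-W_C\|_F^2+\nu|C|\qquad\text{for all }U\in\Omega. \tag{9}$$

At level $J$, we have $\|G_C\|_F^2\le2b_J^2$ by (1). Hence (9) follows from

$$\Phi(C,U)=\langle G_C,W_C-U\rangle\le c_J\|U-W_C\|_F^2+\frac{\|G_C\|_F^2}{4c_J}.$$

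Now let $C$ have level $j-1$ and halves $C',C''$. Write $W=W_C=W_{C'}$ and $W'=W_{C''}$. Then $\delta_{t,j}$ equals 0 on $C'$ and $\|W'-W\|_F$ on $C''$, so

$$\Phi(C,U)=\Phi(C',W')+\langle G_{C'},W'-U\rangle+\Phi(C'',U)+\lambda_j\|W'-W\|_F^2.$$

Apply (9) to both halves, and apply (8) with $c=c_{j-1}=c_j+\lambda_j$. The terms in $\|W'-W\|_F^2$ cancel, and $\|U-W'\|_F^2$ has coefficient $-\lambda_j\le0$. This proves (9) at level $j-1$.

Finally, let $C$ be a batch and let $W'=\Pi_\Omega(W_C-G_C/(2c_0))$. By (9) and (8),

$$\Phi(C,U)=\Phi(C,W')+\langle G_C,W'-U\rangle\le c_0\left(\|U-W_C\|_F^2-\|U-W'\|_F^2\right)+\nu|C|.$$

Summing over the batches proves (7). We also record that

$$c_JR^2+\nu N=\frac32R\sqrt{Nb_J}=\frac{3RN}{2\sqrt{2^JT}}. \tag{10}$$

If $J=0$, then $M_t=W_t^0\in\Omega$. Convexity, (7) and (10) then give the last claim of the theorem. From now on, let $J\ge1$ and $L<\infty$.

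*Bias.* Fix $t$ and $j\ge1$, and let $X=P(W_t^{j-1}-\tau_jI)$. Since $\tau_{j-1}=\tau_j+\alpha_j$, we have $Y_t^{j-1}=P(X-\alpha_jI)$. Since $P$ is nonexpansive in the Frobenius norm, $\|X-Y_t^j\|\le\delta_{t,j}$. By Proposition 3, every eigenvalue of $Y_t^j-Y_t^{j-1}$ is at least $-\delta_{t,j}^2/\alpha_j$. Also $\|X-Y_t^{j-1}\|\le\alpha_j$, because $X\succeq0$. Thus

$$0\preceq D_t^j-(Y_t^j-Y_t^{j-1})\preceq\frac{\delta_{t,j}^2}{\alpha_j}I,\qquad \|D_t^j\|\le\delta_{t,j}+\alpha_j. \tag{11}$$

The sequence is fixed, so only the depth is random, and $\mathbb EM_t=Y_t^0+\sum_jD_t^j$. Moreover $Y_t^J=W_t^J$, since $\tau_J=0$. Summing the first part of (11) over $j$ and using (1), we get

$$\mathbb E\langle g_t,M_t-W_t^J\rangle\le\sum_{j=1}^J\frac{\delta_{t,j}^2}{\alpha_j}. \tag{12}$$

*Second moment.* We have $0\preceq W_t^0-Y_t^0\preceq\tau_0I$. By (1) and (11),

$$\mathbb E\langle A_t,M_t-W_t^0\rangle^2\le2\tau_0^2+2\sum_{j=1}^J\frac{\|D_t^j\|^2}{p_j}\le2\tau_0^2+4\sum_{j=1}^J\frac{\delta_{t,j}^2+\alpha_j^2}{p_j}. \tag{13}$$

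*Combining the bounds.* Smoothness and convexity of $\ell$ at $\langle A_t,W_t^0\rangle$ give

$$\ell(\langle A_t,M_t\rangle)-\ell(\langle A_t,U\rangle)\le\langle g_t,M_t-U\rangle+\frac L8\langle A_t,M_t-W_t^0\rangle^2.$$

Take expectations and insert (12) and (13). The coefficient of $\delta_{t,j}^2$ is $1/\alpha_j+L/(2p_j)=\lambda_j/b_j$, which is exactly what (7) absorbs. With (10), we obtain

$$\mathbb E\,\mathrm{Reg}\le\frac{3RN}{2\sqrt{2^JT}}+R^2\sum_j\lambda_j+NL\left(\frac{\tau_0^2}4+\frac12\sum_j\frac{\alpha_j^2}{p_j}\right).$$

Write $\alpha=(R^2/(LT))^{1/3}$. Using $1/p_j\le\min\{3^j,2^J\}$ and summing geometric series,

$$\tau_0\le\frac54\alpha,\qquad \sum_j\frac{\alpha_j^2}{p_j}\le\frac{25}2\alpha^2,\qquad \sum_j\lambda_j\le\frac NT\left(\frac9\alpha+\frac{2^JL}2\right).$$

Since $R^2/(T\alpha)=L\alpha^2=(LR^4/T^2)^{1/3}$ and $9+25/64+25/4<16$, inequality (3) follows. $\square$

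*The variant in Remark 3.* Take $p_j=2^{-j}/J$ and $\lambda_j=b_jL/(4p_j)$. Play $W_t^0+(W_t^j-W_t^{j-1})/p_j$ at depth $j\ge1$, and $W_t^0$ at depth 0. This makes at most $2T$ updates in expectation. The left side of (12) is now zero, and the left side of (13) is at most $2\sum_j\delta_{t,j}^2/p_j$. By (7) and (10), the expected regret is at most $3RN/(2\sqrt{2^JT})+LR^2J^2N/(4T)$.

### E. Proof of Theorem 4

The lower bound follows from Proposition 2 and Theorems 1 and 2, since the largest of three terms is at least a third of their sum.

For the upper bound, let $\kappa$ be as in Appendix C, and let

$$\theta=\max\left\{\sqrt{S/N},\ \rho^{-1/2},\ \kappa\right\}\le1.$$

We must achieve regret $O(\theta RN/\sqrt S)$. Whenever $2^JT\le N$, we can make $N$ divisible by $2^JT$ by appending rounds with $A_t=0$. This at most doubles $N$.

If $\theta>1/2$, apply Theorem 3 with $J=0$ and $T=S$.

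If $\theta\le1/2$, then $L$ is finite and $\kappa^3=LR/\sqrt S$. Take $T=\lfloor S/5\rfloor\ge S/10$, and choose $J\ge1$ with $\theta^{-2}/4<2^J\le\theta^{-2}/2$. Then $1+2^J\le\theta^{-2}\le\rho$ and $2^JT\le\theta^{-2}S\le N$. So Algorithm 1 is an $(S,\rho)$-learner. The three terms in the bracket of (3) are, respectively,

$$O\left(\frac{\theta R}{\sqrt S}\right),\qquad O\left(\frac{\kappa R}{\sqrt S}\right),\qquad O\left(\frac{\theta^{-2}\kappa^3R}{\sqrt S}\right).$$

Each is $O(\theta R/\sqrt S)$ because $\kappa\le\theta$. $\square$
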